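# Converses for Gaussian Communication and Receiver Sensing with a Secret Message and a Partially Secret State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadipour, Wigger and Shamai gave an inner bound for conveying a message and a channel state to a receiver while hiding the message and a noisy version of the state from an eavesdropper. We prove converses for their Gaussian model when the noise in this secret has positive finite variance. We assume that the transmitter can cancel the state at the eavesdropper with power to spare, and that this does not also cancel it at the receiver.

If the eavesdropper's channel is no stronger than the receiver's, we find the capacity and, under an explicit condition, the entire rate-distortion region. For an arbitrary eavesdropper, we find the minimum distortion once the secret is noisy enough. For a noiseless eavesdropper, we find it at every noise level of the secret, and it jumps between two values. On their numerical example, the inner bound attains capacity and can be improved by at most 0.04 bit at any distortion.

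## I. Introduction

In integrated sensing and communication with receiver sensing, one terminal both decodes data and estimates the channel state. A transmitter that knows the state in advance can trade one task against the other [2]. It can also shape its signal to conceal the state [3].

Ahmadipour, Wigger and Shamai [1] combined these goals. In their model an eavesdropper must learn nothing about the message or about a sequence $\Xi^n$. This sequence is a noisy version of the state, and the transmitter does not see it. They prove an inner bound and introduce a Gaussian model in which $\Xi$ is the state plus noise of variance $\sigma_A^2$. They evaluate the bound only for full secrecy and for no secrecy of the state. A recent survey [9] describes the same achievability result, and we know of no converse for $0<\sigma_A^2<\infty$.

Several earlier works are close. Koyluoglu, Soundararajan and Vishwanath [4] study amplification and masking of the full state. Dirty-paper coding for a secret message appears in [5], and the two-layer scheme of [1] comes from [6]. Tandon, Sankar and Poor [7] show that a Wyner–Ziv index is nearly independent of the decoder's side information. This is the mechanism behind Theorem 3(b) below; see also [8].

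We determine how much room the bound of [1] leaves when $0<\sigma_A^2<\infty$.

- Against an eavesdropper that is no stronger than the receiver, it achieves capacity (Theorem 1).
- Against a strictly weaker eavesdropper, its loss along the rate-distortion curve is bounded explicitly (Theorem 2).
- Against any eavesdropper, it gives the minimum distortion if the secret is noisy enough. If the secret and the eavesdropper's channel are both clean enough, coding is useless (Theorem 3).

The capacity converse gives the eavesdropper an additional noisy look at the state. We bound the resulting leakage with the entropy power inequality, in the spirit of Ozarow [11]. We then apply a Sato-type correlated-noise bound, as used for multi-antenna wiretap channels [10].

## II. System Model and Main Results

The Gaussian model of [1] is

$$Y_i=X_i+S_i+N_i,\qquad Z_i=aX_i+bS_i+N_{e,i},\qquad \Xi_i=S_i+A_i .$$

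The sequences $S^n,N^n,N_e^n,A^n$ are independent, i.i.d., centered Gaussian, with variances $Q,1,\sigma_e^2,\sigma_A^2$. The unit noise variance is a normalization.

The encoder maps $S^n$ and an independent uniform message $M$ of rate $R$ to $X^n$, with $\mathbb E\|X^n\|^2\le nP$. As in the scheme of [1], it may randomize. The receiver forms $\hat M$ and $\hat S^n$ from $Y^n$. Logarithms are natural, but numerical values are given in bits.

**Definition 1.** The pair $(R,D)$ is *securely achievable* if some sequence of codes satisfies

$$\Pr(\hat M\ne M)\to0,\qquad l_n:=I(M,\Xi^n;Z^n)\to0,\qquad \limsup\tfrac1n\mathbb E\|S^n-\hat S^n\|^2\le D .$$

Let $\mathcal R$ be the closure of the set of these pairs. Its largest rate is $C$ and its smallest distortion is $D_{\min}$.

Put

$$c=1-\frac ba,\quad K=c^2Q,\quad \nu=c^2\sigma_A^2,\quad \tau=\frac{\sigma_e^2}{a^2},\quad \bar P=P-\frac{b^2}{a^2}Q .$$

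**Throughout, we assume $a\neq0$, $a\ne b$, $0<\sigma_A^2<\infty$ and $\bar P>0$.** For $\bar P<0$ no secure code exists, by (9) below.

Write $T=X+(b/a)S$ and $G=cS$. After rescaling $Z$, $\Xi$ and $A$, the model becomes

$$Y=T+G+N,\qquad Z=T+N',\qquad \Xi=G+A, \tag{1}$$

where $G,N,N',A$ have variances $K,1,\tau,\nu$. The eavesdropper is no stronger than the receiver when $\tau\ge1$. We also use

$$L=\bar P+K+1,\qquad D_0=\frac QL,\qquad P_\tau=\frac{\bar P\tau}{\bar P+\tau},\qquad K_\nu=\frac{K\nu}{K+\nu},$$

$$v(\alpha)=\frac{\bar P+\alpha^2K+(1-\alpha)^2\bar PK}{L}.$$

**Theorem 1 (Capacity).** *If $\tau\ge1$, then*

$$C=\max_{\alpha\in\mathbb R}\ \frac12\log\frac{\min\{\bar P,\ P_\tau+\alpha^2K_\nu\}}{v(\alpha)} . \tag{2}$$

*If moreover some maximizer satisfies $P_\tau+\alpha^2K_\nu\ge\bar P$, then*

$$\mathcal R=\{(R,D):\ 0\le R\le C,\ \ D\ge D_0e^{2R}\}. \tag{3}$$

**Corollary 1.** *For $\tau\ge1$, formula (3) holds if $K_\nu(\bar P+\tau)\ge(\bar P+1)^2$, and then $C=\frac12\log(1+\bar P)$. It also holds if $\bar P\le K(\nu-1)/(K+\nu)$.*

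The next result does not need the condition on the maximizer. For $\tau>1$ put $\delta=\tau-1$, $x=K/\delta$ and $\vartheta=(\bar P+1)/L$, and define

$$\rho(D)=\frac12\log\left[\frac{\tau L}{\bar P+\tau}\cdot\frac{\nu+(1+\nu/\delta)c^2D}{K+\nu}\right],\qquad 
\gamma=\frac12\log\frac{1-\vartheta(1-x)}{1-\vartheta e^{-x}} .$$

**Theorem 2 (Rate-distortion tradeoff).** *Let $\tau>1$. Every $(R,D)\in\mathcal R$ satisfies*

$$R\le\min\left\{\tfrac12\log(D/D_0),\ \rho(D)+\gamma\right\}. \tag{4}$$

*Conversely, let $R\ge0$ and $D<D_1:=D_0\bar P/v(\tau/\delta)$. If (4) holds with $\gamma$ replaced by $0$, then $(R,D)\in\mathcal R$.*

For $D<D_1$, the boundary is therefore known exactly wherever $\rho(D)\ge\frac12\log(D/D_0)$. The last theorem also covers stronger eavesdroppers.

**Theorem 3 (Thresholds).** *Let $\tau\ge0$, and let $D_u=Q/(K+1)$ be the distortion of the uncoded input $T=0$.*

*(a) If $\tau+\nu\le1$, then $\mathcal R=\{0\}\times[D_u,\infty)$. If $\tau+\nu>1$, then $C>0$.*

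*(b) If $\nu>1$, then $D_{\min}=D_0$.*

*(c) If $\tau=0$, $\nu>1$ and $\bar P\ge(1+1/K)^2K_\nu$, then (3) holds with $C=\frac12\log\frac{\nu(K+1)}{K+\nu}$.*

**Corollary 2 (Noiseless eavesdropper).** *If $\sigma_e^2=0$, then $D_{\min}=D_u$ for $\nu\le1$, and $D_{\min}=D_0$ for $\nu>1$.*

The jump at $\nu=1$ is by the factor $1+\bar P/(K+1)$, which grows without bound in the power.

### A. A Numerical Example

The parameters in [1] are $a=0.7$, $b=0.3$, $Q=3$, $\sigma_e^2=4$ and $P=30$. They give

$$\tau=\tfrac{400}{49},\qquad D_0=\tfrac{21}{220}\approx0.0955,\qquad D_1\approx2.824,\qquad \gamma<0.04\text{ bit}.$$

Theorem 1 gives the capacity for every $\sigma_A^2$. By Theorem 2, the optimal distortion is exactly $D_0e^{2R}$ for all rates up to a value $R^*$, at which $\rho(D)$ meets $\frac12\log(D/D_0)$.

| $\sigma_A^2$ | 1 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|
| $R^*$ (bit) | 0.520 | 0.980 | 1.250 | 1.407 |
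| $C$ (bit) | 1.389 | 1.416 | 1.446 | 1.473 |

For $D<D_1$ the inner and outer bounds differ by at most $\gamma$. For $D\ge D_1$ the gap is below 0.03 bit, as shown at the end of Section III. Evaluating $\rho(D_0)$ shows that

$$D_{\min}=\tfrac{21}{220}\ \text{ for }\sigma_A^2\ge0.41,\qquad D_{\min}>\tfrac{21}{220}\ \text{ for }\sigma_A^2\le0.37 .$$

Without a secrecy constraint on the state, the minimum distortion is 0.056 [1]. Hence the limit $\sigma_A^2\to\infty$ does not recover that case.

## III. Proofs of Achievability

We need a Gaussian version of [1, Theorem 1]. The scheme is that of [1], [6]. We include the analysis because the secret is continuous and the distortion is unbounded.

**Proposition 1.** *Let $(U,V,T,S)$ be centered and jointly Gaussian, with $(U,T)$ independent of $S$ and $\operatorname{Var}T<\bar P$. Suppose that the mutual informations in*

$$R_a=I(U,V;Y)-I(U,V;S),\qquad R_b=I(V;Y|U)-I(V;\Xi,Z|U)$$

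*are finite. If $0\le R<\min\{R_a,R_b\}$ and $D>\operatorname{Var}(S|U,V,Y)$, then $(R,D)$ is securely achievable.*

### A. Code Construction

The hypothesis lets us choose $R_I,R_J>0$ with

$$I(V;\Xi,Z|U)<R_J<I(V;Y|U)-R,$$

$$I(U,V;S)<R_I+R_J<I(U,V;Y)-R. \tag{5}$$

Draw codewords $u^n(i)$ at rate $R_I$, i.i.d. from $P_U$. For each $i$, draw codewords $v^n(i,j,m)$ from $P_{V|U}^{\otimes n}(\cdot|u^n(i))$, where $j$ has rate $R_J$ and $m$ has rate $R$.

In the *ideal system*, $(I,J,M)$ is uniform. The pair $(S^n,T^n)$ is generated from the selected codewords through $P_{ST|UV}^{\otimes n}$, and the outputs follow (1).

### B. Encoding and Decoding

Given $(M,S^n)$, the encoder samples $(I,J,T^n)$ from its conditional law in the ideal system. It sends $T^n-(b/a)S^n$ if this vector has energy at most $nP$, and zero otherwise.

The receiver decodes $(I,J,M)$ and applies $\mathbb E[S|U,V,Y]$ letter by letter. It then projects the estimate onto the ball of radius $\sqrt{2nQ}$.

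### C. Analysis

We use two forms of the soft-covering lemma for general alphabets [13, Sec. VII]. Let $O$ be the output of a memoryless channel with input $(U,V)$.

- If $R_I>I(U;O)$ and $R_I+R_J>I(U,V;O)$, the law of $O^n$ given $M$ approaches $P_O^{\otimes n}$.
- If $R_J>I(V;O|U)$, the law of $O^n$ given $(M,I)$ approaches $P_{O|U}^{\otimes n}(\cdot|u^n(I))$.

Convergence is in total variation, averaged over codebooks. It is exponentially fast when the information densities have exponential tails, as they do for Gaussian variables.

*1) Distortion and error probability.* Take $O=S$ in the first statement, noting that $I(U;S)=0$. The power truncation has exponentially small probability, so the real and ideal systems are exponentially close.

In the ideal system, the upper bounds in (5) are the usual conditions for reliable superposition decoding. By the law of large numbers, the normalized squared error exceeds $D$ with vanishing probability. The projection makes this error uniformly integrable, so the expected distortion is asymptotically at most $D$ in the real system too.

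*2) Secrecy.* Take $O=(\Xi,Z)$ in the second statement. Since $P_{\Xi Z|U}=P_\Xi P_{Z|U}$, the joint law of $(M,\Xi^n)$ and $Z^n$ is within an exponentially small distance $\epsilon_n$ of the product of its marginals. Markov's inequality gives one codebook with this property and those in 1).

The conditional density of $\Xi^n$ given $(M,Z^n)$ is at most $(2\pi\nu)^{-n/2}$. Hence the information density $\imath$ between $(M,\Xi^n)$ and $Z^n$ is at most $O(n+\|\Xi^n\|^2)$. Also $(1-e^{-1/n})\Pr(\imath>1/n)\le\epsilon_n$. By Cauchy–Schwarz,

$$l_n\le 1/n+O(n)\sqrt{n\epsilon_n}\to0. \qquad\blacksquare$$

### D. Choice of the Auxiliaries

Since $\mathcal R$ is closed, we may take $\operatorname{Var}T=\bar P$ in the choices below whenever $R_a,R_b>0$. Let

$$T=U+T',\qquad V=(T'+\alpha G,\ \sqrt s\,G+N_V).$$

Here $s\ge0$, and $U,T',N_V,S$ are independent. The first three have variances $\bar P-p$, $p$ and $1$. Put

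$$\xi=\frac1K+\frac{\alpha^2}p+s,\qquad d=\xi+(1-\alpha)^2 .$$

Given $(U,V)$, the variance of $G$ is $1/\xi$. Up to known terms, $Y=(1-\alpha)G+N$ and $Z=-\alpha G+N'$. It follows that

$$D=\frac Q{Kd},\qquad R_a=\frac12\log\frac D{D_0}, \tag{6}$$

$$R_b=\frac12\log\frac{(p+K+1)(\tau\nu\xi+\alpha^2\nu+\tau)}{(p+\tau)(K+\nu)\,d}. \tag{7}$$

*Theorem 1.* With $p=\bar P$ and $s=0$, we get $e^{2R_a}=\bar P/v(\alpha)$ and $e^{2R_b}=(P_\tau+\alpha^2K_\nu)/v(\alpha)$. This achieves (2), whose value is shown to be positive in Section IV-B.

The difference $R_b-R_a$ is nondecreasing in $s$. If it is nonnegative at a maximizer, then increasing $s$ traces the whole curve $D=D_0e^{2R}$, $0<R\le C$.

*Theorem 2.* Take $p=\bar P$ and $\alpha=\tau/\delta$. Then $\tau\xi+\alpha^2=\tau(d+1/\delta)$, so $R_b=\rho(D)$. As $s$ varies, $D$ ranges over $(0,D_1]$. Both rate bounds increase strictly with $D$, so points where their minimum is zero follow by closure.

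*Theorem 3(b).* Take $T=U$ and $V=\sqrt s\,G+N_V$, and put $\xi=1/K+s$ and $d=\xi+1$. Then (6) still holds, and

$$e^{2R_b}=1+\frac{(\nu-1)Ks}{(K+\nu)(\xi+1)}.$$

For $\nu>1$, both rates are therefore positive at every $D\in(D_0,D_u)$.

*Theorem 3(c).* Take $s=0$ and $\alpha=1+1/K$. For $\tau=0$ and every $p\in(0,\bar P]$,

$$e^{2R_b}=\alpha K_\nu=\frac{\nu(K+1)}{K+\nu},\qquad D=\frac{Qp}{\alpha(p+K+1)}.$$

At $p=\bar P$ we have $D/D_0=\bar P/\alpha\ge\alpha K_\nu$. Decreasing $p$ traces the boundary of (3).

*Theorem 3(a).* The input $T=0$ achieves $(0,D_u)$. Suppose that $\tau+\nu>1$. If $\tau=0$, the choice for part (b) gives a positive rate.

If $\tau>0$, fix $p\in(0,\bar P)$. Lemma 2 below, with $p$ in place of $\bar P$, has $\lambda>1$. So some linear combination of $(T',G)$ has smaller conditional variance given $(U,Y)$ than given $(U,\Xi,Z)$. Let $V$ be this combination plus independent Gaussian noise. Then $R_b>0$, and $R_a\to I(U;Y)>0$ as the noise variance grows.

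*The example for $D\ge D_1$.* For $p=\bar P$ and fixed $d$, the value $\alpha=\tau/\delta$ maximizes (7). Thus $R_b\le\rho(D)$ for every $\alpha$. Also $D\le Q\vartheta$ in (6). By Theorem 1,

$$C\le\rho(Q\vartheta)\le\rho(D_1)+\tfrac12\log(Q\vartheta/D_1).$$

In the example the last term is below 0.03 bit, and the rate $\rho(D_1)$ is achievable at $D_1$.

## IV. Proofs of the Converses

Fix a sequence of codes that securely achieves $(R,D)$. In this section the channel variables denote vectors of length $n$.

### A. Decorrelation

The first step is the cancellation of the state that is familiar from masking [3].

**Lemma 1.** *If $\Omega$ has i.i.d. $\mathcal N(0,\kappa)$ entries, then every random vector $F$ satisfies*

$$(\mathbb E\langle\Omega,F\rangle)^2\le2\kappa\,I(\Omega;F)\,\mathbb E\|F\|^2.$$

*Proof.* A law with mean $m$ has relative entropy at least $\|m\|^2/(2\kappa)$ from the law of $\Omega$. Hence $\mathbb E\|\mathbb E[\Omega|F]\|^2\le2\kappa I(\Omega;F)$. Now apply Cauchy–Schwarz. $\blacksquare$

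Let $F$ be generated from $Z$ and independent randomness, with $\mathbb E\|F\|^2=O(n)$. Since $A$ is independent of $F$,

$$\mathbb E\langle G,F\rangle=\mathbb E\langle\Xi,F\rangle=o(n). \tag{8}$$

Taking $F=Z$ and using the power constraint gives

$$\mathbb E\langle G,T\rangle=o(n),\qquad \mathbb E\|T\|^2\le n\bar P+o(n). \tag{9}$$

Thus $\mathbb E\|Y\|^2\le nL+o(n)$. As in [2], Fano's inequality and the Gaussian rate-distortion function give

$$nR+\tfrac n2\log(Q/D)-o(n)\le I(M,S;Y)\le\tfrac n2\log L+o(n).$$

Consequently, for every $\tau\ge0$,

$$D\ge D_0e^{2R}. \tag{10}$$

This completes the proof of Theorem 3(b).

### B. Theorem 1, Corollary 1 and Theorem 3(c)

Let $\Sigma=\operatorname{diag}(\bar P,K)$, $\mathbf 1=(1,1)^{\mathsf T}$ and $\Sigma_Y=(\Sigma^{-1}+\mathbf 1\mathbf 1^{\mathsf T})^{-1}$. For $w=(1,\alpha)^{\mathsf T}$ we have $w^{\mathsf T}\Sigma_Yw=v(\alpha)$. The next lemma is the bound of [10] in the form we need.

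**Lemma 2.** *Let $\tau,\nu'>0$ with $\tau+\nu'>1$. Let $E=(Z,G+A')$, where $A'$ is independent i.i.d. Gaussian noise of variance $\nu'$. Put*

$$\Sigma'=\operatorname{diag}(P_\tau,K_{\nu'}),\qquad \lambda=\max_{w\ne0}\frac{w^{\mathsf T}\Sigma'w}{w^{\mathsf T}\Sigma_Yw}.$$

*Then $\lambda>1$ and $nR\le I(M;E)+\frac n2\log\lambda+o(n)$.*

*Proof.* With $\Delta=\operatorname{diag}(\tau,\nu')$,

$$\Sigma_Y^{-1}-\Sigma'^{-1}=\mathbf 1\mathbf 1^{\mathsf T}-\Delta^{-1}.$$

This quadratic form is positive at the vector $(\tau,\nu')$, so $\lambda>1$.

Let $w$ be a maximizer and put $z=\Sigma'w=\lambda\Sigma_Yw$. Then

$$(\mathbf 1\mathbf 1^{\mathsf T}-\Delta^{-1})z=(\lambda-1)w .$$

The inner product with $z$ shows that $\mathbf 1^{\mathsf T}z\ne0$. Scale $w$ so that $\mathbf 1^{\mathsf T}z=1$, and put $\ell=\Delta^{-1}z$. Then

$$\mathbf 1-\ell=(\lambda-1)w,\qquad \eta:=1-\ell^{\mathsf T}\Delta\ell=(\lambda-1)\,w^{\mathsf T}\Sigma'w>0 .$$

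The claim involves only the marginal channels. We may therefore couple the noises as $N=\ell_1N'+\ell_2A'+N_0$, with $N_0$ independent of variance $\eta$. Then

$$Y-\ell_1Z-\ell_2(G+A')=(\lambda-1)(w_1T+w_2G)+N_0 .$$

Subtract the linear estimate based on $E$ that is optimal for input covariance $\Sigma$. By (9), the remainder has power at most

$$(\lambda-1)^2w^{\mathsf T}\Sigma'w+\eta+o(1)=\lambda\eta+o(1).$$

Hence $I(M;Y|E)\le h(Y|E)-h(N_0)\le\frac n2\log\lambda+o(n)$. Fano's inequality finishes the proof. $\blacksquare$

Now let $\tau\ge1$. Give the eavesdropper both $\Xi$ and a further look $F=G+N_\omega$, with independent Gaussian noise of variance $\omega$. The code need not be secure against this observer, but we can bound the leakage.

Put $r=\tau/(\bar P+\tau)$. The message is independent of $(G,\Xi)$, and

$$I(G;Z|\Xi,M)\le h(Z)-h(N')\le\tfrac n2\log(1/r)+o(n).$$

Therefore

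$$h(G|Z,\Xi,M)\ge\tfrac n2\log(2\pi e\,rK_\nu)-o(n).$$

The conditional entropy power inequality gives

$$h(F|Z,\Xi,M)\ge\tfrac n2\log\big(2\pi e(rK_\nu+\omega)\big)-o(n).$$

On the other hand, $h(F|Z,\Xi)\le h(F|\Xi)=\frac n2\log(2\pi e(K_\nu+\omega))$, and $I(M;Z,\Xi)\le l_n$. With $t=\omega/(K_\nu+\omega)$, we obtain

$$I(M;Z,\Xi,F)\le\frac n2\log\frac1{t+r(1-t)}+o(n). \tag{11}$$

The inverse-variance weighted average of $\Xi$ and $F$ has the form $G+A'$, with $1/\nu'=1/\nu+1/\omega$. Thus $K_{\nu'}=tK_\nu$. Lemma 2 applies for every $\omega>0$, because $\tau\ge1$. Define

$$\Sigma_S=\operatorname{diag}(\bar P,0),\qquad \Sigma_E=\operatorname{diag}(P_\tau,K_\nu),\qquad \mu=\frac t{t+r(1-t)}.$$

Since $P_\tau=r\bar P$,

$$\frac{\operatorname{diag}(P_\tau,tK_\nu)}{t+r(1-t)}=(1-\mu)\Sigma_S+\mu\Sigma_E.$$

Lemma 2 and (11) now give

$$e^{2R}\le\Lambda(\mu):=\max_{w\neq0}\frac{w^{\mathsf T}\big((1-\mu)\Sigma_S+\mu\Sigma_E\big)w}{w^{\mathsf T}\Sigma_Yw}. \tag{12}$$

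As $\omega$ varies, $\mu$ covers $(0,1)$. By continuity, (12) holds on $[0,1]$. The diagonal of $\Sigma_Y^{-1}$ gives

$$\Lambda(0)=1+\bar P,\qquad \Lambda(1)\ge K_\nu(1+1/K), \tag{13}$$

and the inequality becomes an equality as $\tau\to0$. Also $\Lambda(\mu)>1$ for every $\mu$, by Lemma 2 and (13).

It remains to choose $\mu$. The numerator matrix in (12) is diagonal and nonzero, while $\Sigma_Y$ is not diagonal. So the maximizing direction $w_\mu$ is unique, depends continuously on $\mu$, and can be written $(1,\alpha_\mu)^{\mathsf T}$. Let

$$g(\mu)=w_\mu^{\mathsf T}(\Sigma_E-\Sigma_S)w_\mu=P_\tau+\alpha_\mu^2K_\nu-\bar P .$$

- If $g(0)\ge0$, choose $\mu=0$.
- Otherwise, if $g(1)<0$, choose $\mu=1$.
- Otherwise, choose a zero of $g$.

In each case the numerator of (12) at $w_\mu$ equals $\min\{\bar P,P_\tau+\alpha_\mu^2K_\nu\}$. So $\frac12\log\Lambda(\mu)$ is a value of the expression maximized in (2). It is the largest value, since a minimum never exceeds a convex combination. This proves (2). Together with (10), it proves the converse part of (3). $\blacksquare$

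*Corollary 1.* We have $\alpha_0=\bar P/(\bar P+1)$, which is Costa's coefficient [14]. The first condition therefore says that $g(0)\ge0$. Under the second condition, (13) gives $\Lambda(1)\ge\Lambda(0)$, which rules out $g(1)<0$. In both cases the chosen $\mu$ has $g(\mu)\ge0$. $\blacksquare$

*Theorem 3(c).* A code that is secure for $\tau=0$ is secure for every $\tau>0$. Apply Lemma 2 with $\nu'=\nu>1$, let $\tau\to0$, and use (13) and (10). $\blacksquare$

### C. Theorem 2

Couple the noises as $N'=N+N''$, with $N''$ independent of variance $\delta$. Fano's inequality and secrecy give

$$\begin{aligned}
nR&\le I(M;Y)-I(M;Z,\Xi)+o(n)\\
&\le h(Y)-h(Z)-h(\Xi)+h(Z,\Xi|Y,M)-h(Y|Z,\Xi,M)+o(n).
\end{aligned}$$

Let $B=G-c\hat S$, which has power at most $c^2D+o(1)$. Up to functions of $Y$, the pair $(Z,\Xi)$ equals $(N''-B,\ A+B)$. The noises $N''$ and $A$ are independent of $B$. Hence

$$h(Z,\Xi|Y,M)\le\tfrac n2\log\big((2\pi e)^2(\delta\nu+(\delta+\nu)c^2D)\big)+o(n).$$

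Moreover, $h(Y|Z,\Xi,M)\ge h(N|N')=\frac n2\log(2\pi e\,\delta/\tau)$. With $\Gamma_n=e^{2(h(Y)-h(Z))/n}$, we conclude that

$$e^{2R}\le\tau\,\frac{\nu+(1+\nu/\delta)c^2D}{K+\nu}\,\limsup\Gamma_n . \tag{14}$$

To bound $\Gamma_n$, let $W=T+N$, so that $Y=W+G$ and $Z=W+N''$. For $0<s\le1/\delta$, add independent Gaussian noise to $Z$ to obtain an observation $Z_s$ of $W$ with noise variance $1/s$. Let $Z_0$ be constant. Put

$$m(s)=\tfrac1n\mathbb E\|W-\mathbb E[W|Z_s]\|^2,\qquad f(s)=\exp\Big(-\int_s^{1/\delta}m(u)\,du\Big).$$

The I-MMSE identity [12] states that $\frac{d}{ds}I(W;Z_s)=\frac n2m(s)$. Thus

$$I(W;Z_s)=h(Z)-\tfrac n2\log(2\pi e\,\delta)+\tfrac n2\log f(s).$$

By (8) and (9), the vector $Y-\mathbb E[W|Z_s]$ has power $K+m(s)+o(1)$, uniformly in $s$. The Markov chain $Y-W-Z_s$ gives $h(Y)\le I(W;Z_s)+h(Y|Z_s)$. Since $f\le1$ and $f'=mf$,

$$\delta\Gamma_n\le Kf(s)+f'(s)+o(1),\qquad 0\le s\le1/\delta. \tag{15}$$

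Multiply by $e^{Ks}$ and integrate over $[0,1/\delta]$:

$$\delta\Gamma_n\,\frac{e^x-1}K\le e^x-f(0)+o(1).$$

Since $m(0)\le\bar P+1+o(1)$, inequality (15) at $s=0$ gives $f(0)\ge\delta\Gamma_n/L-o(1)$. Combining the two bounds,

$$\limsup\Gamma_n\le\frac x{1-\vartheta e^{-x}}=\frac L{\bar P+\tau}\,e^{2\gamma}.$$

Together with (14) and (10), this proves (4). $\blacksquare$

### D. Theorem 3(a)

Let $\tau+\nu\le1$. Jointly with $(M,S)$, the output $Y$ is distributed as $Z+\Xi$ plus independent noise. Hence $I(M;Y)\le l_n$ and $R=0$.

For the distortion, let $N_0$ be independent Gaussian noise of variance $\eta=1-\tau-\nu+n^{-3/4}$. Put

$$\tilde Y=Z+\Xi+N_0=T+G+\tilde N,\qquad \tilde N=N'+A+N_0 .$$

The relative entropy between the laws of $\tilde N$ and $N$ is $O(n^{-1/2})$. So the laws of $(S,Y)$ and $(S,\tilde Y)$ are within $o(1)$ in total variation.

Projecting $\hat S$ onto the ball of radius $\sqrt{2nQ}$ adds at most $o(1)$ to the distortion and makes the normalized error uniformly integrable. Distortion $D+o(1)$ is therefore also attainable from $\tilde Y$. With $F=\mathbb E[G|\tilde Y]$ and $u=\frac1n\mathbb E\|F\|^2$, this means that

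$$K-u\le c^2D+o(1). \tag{16}$$

The Gaussian vector

$$\Omega=\Xi-\frac{K+\nu}\eta N_0$$

is independent of $\Xi+N_0$, and its entries have variance $O(n^{3/4})$. Thus

$$I(\Omega;\tilde Y)\le I(\Omega;Z\,|\,\Xi+N_0)\le I(\Xi,N_0;Z)\le l_n.$$

Lemma 1 gives $\mathbb E\langle\Omega,F\rangle=o(n)$. On the other hand,

$$\mathbb E[\Omega\,|\,T,G,\tilde N]=G-\frac{K}{1+n^{-3/4}}\,\tilde N .$$

Since $\frac1n\mathbb E\langle G,F\rangle=u$, it follows that $\frac1n\mathbb E\langle\tilde N,F\rangle=u/K+o(1)$. The vectors $G$ and $\tilde N$ are orthogonal in $L^2$, so Bessel's inequality yields

$$u\ge\frac{u^2}K+\frac{u^2}{K^2}-o(1).$$

Hence $\limsup u\le K^2/(K+1)$. By (16), $D\ge Q/(K+1)=D_u$. $\blacksquare$

**Remark 1.** The strict rate inequality in Proposition 1 matters. At $\tau=0$ and $\nu=1$, the auxiliaries used for Theorem 3(b) give $R_b=0$ and $R_a\ge0$ for all distortions down to $D_0$. Yet no distortion below $D_u$ is securely achievable.

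## V. Conclusions and Discussion

For a partially secret Gaussian state, the scheme of [1] achieves capacity whenever the eavesdropper is no stronger than the receiver. Once the secret is noisy enough, cancelling the state at the eavesdropper is the only cost that secrecy adds to the minimum distortion. This cost persists as $\sigma_A^2\to\infty$.

We have not determined the whole region for all parameters. The gap $\gamma$ in Theorem 2 comes from a single step, the bound on $h(Y^n)-h(Z^n)$. It disappears for codes that give $Z^n$ the full Gaussian entropy, up to $o(n)$. The capacity against a stronger eavesdropper is settled only in the cases of Theorem 3, and the endpoint $\sigma_A^2=0$ is not treated here.
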